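# Optimal Regret for Noise-Free Bayesian Optimization with Matérn and Product Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization models an unknown objective as a draw from a Gaussian process. Even for Brownian motion, the smallest expected regret attainable from $n$ exact evaluations has not been known. We show that for a Matérn prior of smoothness $\nu$ on $[0,1]^d$ it is $\exp(-\Theta(n^{2\nu/(2\nu+d)}))$, for every $\nu>0$ and every $d$. For Brownian motion it is $\exp(-\Theta(\sqrt n))$. For products of one dimensional Matérn kernels it is $\exp(-n^{2\nu/(2\nu+1)})$ in every dimension, up to logarithmic factors in the exponent. The upper bounds rest on exponential tail inequalities for the number of near-maximizers of a Gaussian process, counted over all scales at once.

## 1 Introduction

Suppose that $f$ is drawn from a known Gaussian process on $[0,1]^d$. We may evaluate $f$ exactly at $n$ points, chosen one after another, and must then report a point $\hat x$. The regret is $\max f-f(\hat x)$. Minimizing its expectation is the basic decision problem of Bayesian optimization, and we ask how small this expectation can be.

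The question has been studied most for Brownian motion, the model proposed by Kushner [11]. Ritter [15] showed that nonadaptive methods have error of order $n^{-1/2}$. For adaptive methods, Calvin [3] proved a lower bound of order $\exp(-Cn/\log n)$. Calvin, Hefter and Herzwurm [4] attained every polynomial rate, and noted that no matching bounds were known. Grill, Valko and Munos [6] reach accuracy $\epsilon$ with $O(\log^2(1/\epsilon))$ evaluations on average. This controls the mean of a stopping time. Under a fixed budget $n$, it bounds the probability of running out of evaluations only by $O(\log^2(1/\epsilon)/n)$.

For other priors, Grünewälder et al. [7] give polynomial bounds on the expected regret. In the worst case over the unit ball of the Matérn reproducing kernel Hilbert space (RKHS), the rate is $n^{-\nu/d}$ [2]. Faster rates are known for smooth paths. De Freitas, Smola and Zoghi [5] obtain $\exp(-cn/(\log n)^{d/4})$ when the path is locally quadratic at its maximum, and Tran-The et al. [18] obtain $n^{-\sqrt n}$ when $\nu>4+d/2$. These results hold with a fixed probability and do not give the same rates in expectation. Iwazaki [9] discusses the corresponding obstacle for noisy observations.

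We determine the optimal expected regret $r_n$. For Matérn priors,
$$\log(1/r_n)\asymp n^{2\nu/(2\nu+d)} .$$
This closes the gap for Brownian motion. It also improves the rate of [18], and shows that the rate of [5] cannot hold in expectation. We then consider product kernels, which are standard in computer experiments [10]. For these the power of $n$ is $2\nu/(2\nu+1)$, whatever the dimension.

Both bounds use small bumps in the RKHS of the prior. Adding one bump changes the law of $f$ by a controlled amount, so a bump can be hidden from the algorithm. Adding independent Gaussian multiples of many bumps reproduces a component of the prior, and this component breaks near-ties at every scale. The first argument balances a small ball probability against an RKHS norm, as in [19]. The second is a multiscale relative of the isolation lemma [13] and of the winner gap in smoothed analysis [1]. Bounding the cost of a search by counting near-optimal cells follows [14, 6].

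*Outline.* Section 2 sets up the problem and proves the lower bound. Section 3 gives the algorithm and two isolation inequalities. Section 4 applies them to Matérn kernels, Brownian motion and product kernels. Two routine lemmas are proved in the appendix.

## 2 Bayesian Optimization

Let $X=[0,1]^d$. Let $f$ be a centered Gaussian process on $X$ with continuous paths, covariance $K$ and RKHS $\mathcal H$, and write $f^*=\max_X f$. An algorithm with budget $n$ evaluates $f$ at up to $n$ points and reports $\hat x\in X$. Each choice is a measurable function of the earlier values and an independent random seed.

**Definition 2.1.** The optimal expected regret is $r_n=\inf \mathbb E[f^*-f(\hat x)]$, where the infimum is over algorithms with budget $n$.

**Definition 2.2.** We call $K$ a *Sobolev kernel* of smoothness $\nu>0$ if $\mathcal H$ is the space of restrictions to $X$ of $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. We call $K$ a *product kernel* of smoothness $\nu$ if $K(x,x')=\prod_{a=1}^dK_a(x_a,x_a')$, where each $K_a$ is a Sobolev kernel of smoothness $\nu$ on $[0,1]$.

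Put $(d_0,\beta)=(d,0)$ for Sobolev kernels and $(d_0,\beta)=(1,d-1)$ for product kernels. Let
$$\gamma=\frac{2\nu}{2\nu+d_0},\qquad \tau_j=2^{-j\nu}.$$
Unless stated otherwise, the positive constants $c,C$ depend only on $K$, and they may change from line to line. We use Gaussian concentration, Dudley's entropy bound, the finiteness of the moments of $\|f\|_\infty$, and the Cameron–Martin formula in their standard forms (see [12]).

### 2.1 Interpolation and Bumps

Let $q=\lfloor\nu\rfloor+1$. For a closed axis-parallel cube $Q\subseteq X$, let $P_Q$ be polynomial interpolation of degree $q$ in each variable at the $(q+1)^d$ equally spaced *nodes* of $Q$.

Let $\mathcal D_j$ be the set of closed dyadic cubes in $X$ of side $2^{-j}$. We call $j$ their level. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,2]$ and vanishes outside $(-2,3)$. For $Q=2^{-j}(z+[0,1]^d)$ define
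$$\varphi_Q(x)=\prod_a\varphi(2^jx_a-z_a).$$
For a product $R=Q_1\times\dots\times Q_d$ of dyadic intervals, define $\varphi_R(x)=\prod_a\varphi_{Q_a}(x_a)$. We write $|R|$ for volume and $\operatorname{sd}$ for standard deviation.

**Lemma 2.3.**

(a) *For a Sobolev kernel, a cube $Q$ of side $h$ and $x\in Q$, we have $\operatorname{sd}(f(x)-P_Qf(x))\le Ch^\nu$.*

(b) *For a Sobolev kernel, all finite sums satisfy $\|\sum_j\sum_{Q\in\mathcal D_j}a_Q\tau_j\varphi_Q\|_{\mathcal H}^2\le C\sum a_Q^2$.*

(c) *For a product kernel, all finite sums satisfy $\|\sum_Ra_R|R|^\nu\varphi_R\|_{\mathcal H}^2\le C\sum a_R^2$.*

(d) *For both kinds of kernel, $\operatorname{sd}(f(x)-f(x'))\le C|x-x'|^{\min(\nu,1/2)}$.*

**Lemma 2.4.** *For both kinds of kernel and every integer $m\ge1$,*
$$P\left(\|f\|_\infty\le Cm^\beta\tau_m\right)\ge\exp\left(-Cm^\beta2^{md_0}\right).$$

Both lemmas are proved in the appendix.

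### 2.2 Shifting and Splitting the Prior

**Lemma 2.5.** *For $h\in\mathcal H$ and a Borel set $A\subseteq C(X)$,*
$$P(f-h\in A)\ge P(f\in A)^2e^{-\|h\|_{\mathcal H}^2}.$$

*Proof.* By the Cameron–Martin formula, the law of $f-h$ has density $D=\exp(-\zeta-\|h\|_{\mathcal H}^2/2)$ with respect to that of $f$, where $\zeta\sim N(0,\|h\|_{\mathcal H}^2)$. Cauchy–Schwarz gives $P(f\in A)^2\le\mathbb E[1_AD]\,\mathbb E[1/D]$, and $\mathbb E[1/D]=e^{\|h\|_{\mathcal H}^2}$. ∎

A form of this comparison with additive error is proved by Hall, Rinaldo and Wasserman [8], who use it to release functions privately.

**Lemma 2.6.** *Suppose $b_1,\dots,b_M\in\mathcal H$ satisfy $\|\sum a_tb_t\|_{\mathcal H}^2\le\sum a_t^2$ for all $a\in\mathbb R^M$. Then $f$ has the law of $g+\sum_t\xi_tb_t$, where the $\xi_t$ are independent standard normals and $g$ is a continuous process independent of them.*

*Proof.* Let $\delta$ be a finite linear combination of point evaluations. By duality, $\sum_t\delta(b_t)^2\le\|\delta\|_{\mathcal H^*}^2=\operatorname{Var}\delta(f)$. Hence $K(x,x')-\sum_tb_t(x)b_t(x')$ is a covariance. Let $g$ be the corresponding centered Gaussian process. Its increments obey Lemma 2.3(d), so it has a continuous version. ∎

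### 2.3 A Lower Bound

**Proposition 2.7.** *For both kinds of kernel and all large $n$,*
$$r_n\ge\exp\left(-Cn^\gamma(\log n)^{2\beta}\right).$$

*Proof.* By conditioning on the seed, we may assume that the algorithm is deterministic.

There are $2(n+1)$ functions $\psi_i:X\to[0,1]$ with maximum $1$ and $\|\psi_i\|_{\mathcal H}\le Cn^{\nu/d_0}$, no two of which are nonzero at the same point. For a Sobolev kernel, take functions $\varphi_Q$ at a level $j$ with $2^{jd}\asymp n$ and with indices $z\in5\mathbb Z^d$. For a product kernel, use the one dimensional construction in the variable $x_1$. The norm bounds follow from Lemma 2.3(b) and (c), since $\varphi=1$ on $[0,1]$.

Choose $m$ with $2^{md_0}\asymp n^\gamma$, and let $t=Cm^\beta\tau_m$ be the radius in Lemma 2.4. Let $A_i$ be the set of $u\in C(X)$ such that $\|u\|_\infty\le t$ and, when the algorithm is run on $u$, the function $\psi_i$ vanishes at all evaluation points and at the reported point. Every $u$ with $\|u\|_\infty\le t$ belongs to at least half of these sets. So for some $i$,
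$$P(f\in A_i)\ge\tfrac12\exp(-Cm^\beta n^\gamma).$$

For $u\in A_i$, the algorithm behaves identically on $u$ and on $u+3t\psi_i$. The latter function has maximum at least $2t$, and its value at the reported point is at most $t$. By Lemma 2.5, the expected regret is therefore at least
$$t\,P(f-3t\psi_i\in A_i)\ge\frac t4\exp\left(-Cm^\beta n^\gamma-Ct^2n^{2\nu/d_0}\right).$$
Finally, $t\ge n^{-C}$, $m\le C\log n$, and $t^2n^{2\nu/d_0}\asymp m^{2\beta}n^{(1-\gamma)2\nu/d_0}=m^{2\beta}n^\gamma$. ∎

## 3 Optimization via Isolation

Fix a large integer $L$. We aim for regret of order $\tau_L$, with failure probability of order $e^{-L}$. Put $B=5\cdot2^\nu$ and define the sets of near-maximizers
$$S_0=X,\qquad S_i=\{x:f(x)\ge f^*-B\tau_i\}\quad(1\le i\le L).$$
We first reduce the problem to bounding the size of these sets.

### 3.1 An Elimination Algorithm

By Lemma 2.3(d) and Dudley's bound, the largest oscillation of $f$ on a cube of $\mathcal D_m$ has expectation at most $C2^{-cm}$. Markov's inequality then gives a deterministic grid $G$ with $|G|\le e^{CL}$ and
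$$P(\max\nolimits_Gf<f^*-\tau_L)\le e^{-L}.$$
Let $\lambda^2=2\log(2|G|(L+1)e^L)$, so that $\lambda\le C\sqrt L$. For a finite set $Z$, let $\sigma(x\mid Z)$ be the conditional standard deviation of $f(x)$ given the values on $Z$. For $S\subseteq X$ define
$$n_i(S)=\min\{|Z|:Z\subseteq X,\ \sigma(x\mid Z)\le\tau_i/\lambda\text{ for all }x\in S\}.$$

We use elimination by confidence bounds, as in [5]. Start from $A_0=G$, and for $i=0,\dots,L$ do the following.

1. Evaluate $f$ on a set attaining $n_i(A_i)$, chosen by a fixed rule.
2. Compute the posterior mean $\mu_i$ given all evaluations so far.
3. Set $A_{i+1}=\{x\in A_i:\mu_i(x)\ge\max_{A_i}\mu_i-2\tau_i\}$.

Report a point of $A_{L+1}$. If the budget runs out first, report the origin.

**Proposition 3.1.** *If $\sum_{i=0}^Ln_i(S_i)\le n$ on an event of probability at least $1-Ce^{-L}$, then $r_n\le Ce^{-cL}$.*

*Proof.* Consider the algorithm without the budget. Given the history through stage $i$, and for $x\in A_i$, the variable $f(x)-\mu_i(x)$ is centered normal with standard deviation at most $\tau_i/\lambda$. So with probability at least $1-2e^{-L}$, we have both $\max_Gf\ge f^*-\tau_L$ and $|f-\mu_i|\le\tau_i$ on $A_i$ for every $i$.

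On this event a maximizer of $f$ on $G$ is never eliminated, and every $x\in A_{i+1}$ satisfies
$$f(x)\ge\max\nolimits_Gf-4\tau_i\ge f^*-5\tau_i.$$
Thus $A_i\subseteq S_i$ for all $i\le L$. Outside an event of probability $Ce^{-L}$, the budget therefore suffices and the regret is at most $5\tau_L$. The regret never exceeds $2\|f\|_\infty$, so Cauchy–Schwarz gives $r_n\le5\tau_L+Ce^{-L/2}$. ∎

It will be convenient to replace $f^*$ by a deterministic level. Let $\mathcal Y=\{y\in\tau_L\mathbb Z:|y|\le e^L+1\}$, which has at most $e^{CL}$ elements. With probability at least $1-Ce^{-L}$, some $y\in\mathcal Y$ lies in $[f^*,f^*+\tau_L]$. For this $y$,
$$\max f\le y,\qquad S_i\subseteq\{f\ge y-(B+1)\tau_i\}\quad(1\le i\le L).\tag{1}$$
The next two propositions say that a randomly perturbed function is unlikely to approach a level many times without crossing it.

### 3.2 Isolation on Dyadic Cubes

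A *tree* is a finite set of dyadic cubes that contains the parent of each of its members other than $X$. A tree with $k$ members is determined by listing, in depth-first order, which children of each member are present. So there are at most $2^{2^dk}$ such trees.

**Proposition 3.2.** *Let $g$ be any continuous function on $X$, let $\kappa,b>0$ and $y\in\mathbb R$, and let*
$$F=g+\sum_{j=0}^Lu_j,\qquad u_j=\kappa\tau_j\sum_{Q\in\mathcal D_j}\xi_Q\varphi_Q,$$
*where the $\xi_Q$ are independent standard normals. Let $T$ consist of the cubes $Q\in\mathcal D_j$, $0\le j\le L$, with $\max_QF\ge y-b\tau_j$. Then for every integer $k\ge1$,*
$$P(\max F\le y,\ |T|\ge k)\le3e^{-ck},$$
*where $c$ depends only on $d,\nu,\kappa,b$.*

*Proof.* In this proof, constants depend only on $d,\nu,\kappa,b$. Write $j(Q)$ for the level of $Q$. Let $F_i=g+\sum_{j\le i}u_j$, with $F_{-1}=g$, and let $\mathcal F_i$ be generated by the $\xi_Q$ of level at most $i$.

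We begin with a deterministic bound. Given a finite set $\mathcal S$ of cubes and points $x_Q\in Q$, define for each dyadic cube $R$
$$a_R=\sum_{Q\in\mathcal S:\ j(Q)\le j(R)}\frac{\tau_{j(R)}}{\tau_{j(Q)}}\varphi_R(x_Q).$$
Put $V=5^d/(1-2^{-\nu})$. The set $\{\varphi_R\ne0\}$ meets at most $5^d$ cubes of each level up to $j(R)$, so $a_R\le V$. At any point, at most $5^d$ bumps of each level are nonzero, so $\sum_Ra_R\le V|\mathcal S|$. Hence
$$\sum_Ra_R^2\le V^2|\mathcal S|.\tag{2}$$

*Step 1: many cubes are close to $y$ before their own level is added.* For $Q\in\mathcal D_i$ let
$$\rho_Q=\tau_i^{-1}\max_Q\Big|\sum_{j=i}^Lu_j\Big|.$$
For $j\ge i$, at most $(2^{j-i}+4)^d$ bumps of level $j$ are nonzero somewhere on $Q$. Therefore
$$\mathbb E\rho_Q\le C\sum_{j\ge i}2^{-(j-i)\nu}\sqrt{1+j-i}\le C.$$

Fix a tree $\mathcal S$ with $k$ members and levels at most $L$. The sum $\sum_{Q\in\mathcal S}\rho_Q$ is a supremum, over points $x_Q$ and signs, of linear forms in $\xi$. By (2), each form has norm at most $\kappa V\sqrt k$. Gaussian concentration gives, for $v>0$,
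$$P\Big(\sum_{Q\in\mathcal S}\rho_Q>(C+v)k\Big)\le\exp\Big(-\frac{v^2k}{2\kappa^2V^2}\Big).$$
By a union bound, there is a constant $\rho$ such that, with probability at least $1-e^{-k}$, every such tree has $\sum_{Q\in\mathcal S}\rho_Q\le\rho k$.

Call $Q\in\mathcal D_i$, $i\le L$, *exposed* if $\max_QF_{i-1}\ge y-(b+2\rho)\tau_i$. Let $N$ be the number of exposed cubes. The set $T$ is a tree, so if $|T|\ge k$ it contains a tree with exactly $k$ members. On the event above, at least half of these have $\rho_Q\le2\rho$, and they are exposed. Thus
$$P(|T|\ge k,\ N<k/2)\le e^{-k}.\tag{3}$$

*Step 2: a fixed fraction of the exposed cubes cross $y$.* For an exposed $Q\in\mathcal D_i$, let $x_Q$ be the lexicographically first maximizer of $F_{i-1}$ on $Q$. Call $Q$ *crossing* if $u_i(x_Q)\ge(b+2\rho+1)\tau_i$. In that case
$$F_i(x_Q)\ge y+\tau_i.\tag{4}$$

The exposed cubes of level $i$ and their points $x_Q$ are $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, the variable $u_i(x_Q)$ is centered normal with standard deviation at least $\kappa\tau_i$. So each exposed cube is crossing with conditional probability at least some constant $p>0$. Among cubes whose indices agree modulo $5$, these events involve disjoint sets of coefficients and are conditionally independent.

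Let $N_i$ and $N_i'$ count the exposed and the crossing cubes of level $i$. Some residue class contains at least $5^{-d}N_i$ exposed cubes. With $\theta=5^{-d}p/2$ we obtain
$$\mathbb E[e^{-N_i'}\mid\mathcal F_{i-1}]\le(1-p/2)^{5^{-d}N_i}\le e^{-\theta N_i}.$$
Hence $N'=\sum_iN_i'$ satisfies $\mathbb Ee^{\theta N-N'}\le1$, and
$$P(N\ge k/2,\ N'<\theta k/4)\le e^{-\theta k/4}.\tag{5}$$

*Step 3: the finer levels rarely undo all the crossings.* Let
$$U=\sum_{Q\text{ crossing}}\tau_{j(Q)}^{-1}\sum_{j(Q)<j\le L}u_j(x_Q)=\sum_Rw_R\xi_R.$$
The coefficient $w_R$ is $\mathcal F_{j(R)-1}$-measurable, and (2) gives $\sum_Rw_R^2\le\kappa^2V^2N'$. Conditioning on one level at a time shows that, for every real $v$,
$$\mathbb E\exp\Big(-vU-\frac{v^2}2\sum_Rw_R^2\Big)=1.$$
If $\max F\le y$, then (4) forces $U\le-N'$. With $v=(\kappa V)^{-2}$, the exponent is then at least $N'/(2\kappa^2V^2)$. Therefore
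$$P(\max F\le y,\ N'\ge\theta k/4)\le\exp\Big(-\frac{\theta k}{8\kappa^2V^2}\Big).\tag{6}$$
Adding (3), (5) and (6) completes the proof. ∎

**Corollary 3.3.** *There is a constant $C_1$ for which the following hold with probability at least $1-Ce^{-L}$.*

(a) *For a Sobolev kernel, $\sum_{i=0}^L\#\{Q\in\mathcal D_i:Q\cap S_i\ne\emptyset\}\le C_1L$.*

(b) *For a product kernel, let $T_a$ be the tree whose members at level $i\le L$ are the dyadic intervals meeting the projection of $S_i$ on coordinate $a$. Then $|T_a|\le C_1L$ for every $a$.*

*Proof.* For (a), Lemmas 2.3(b) and 2.6 represent $f$ as in Proposition 3.2, with a constant $\kappa$ and an independent random $g$. Condition on $g$, take $b=B+1$, and let $k$ be a large multiple of $L$. A union bound over $\mathcal Y$ together with (1) gives the claim.

For (b), use Lemmas 2.3(c) and 2.6 to split off the bumps $\kappa\tau_j\varphi_Q(x_a)$, which depend on $x_a$ alone. Maximize over the other coordinates. The result is a function of $x_a$ of the form in Proposition 3.2, in dimension one. Its superlevel sets are the projections of those of $f$, so the same argument applies. ∎

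### 3.3 Isolation on Ordered Families

For product kernels we also need an inequality for sets that are not nested. We order the sets so that later bumps have almost no effect on earlier sets.

**Proposition 3.4.** *Let $M\ge4$ and $\eta=1/(40\sqrt{\log M})$. Consider a sequence of at most $M$ nonempty compact sets $E_t\subseteq X$, continuous functions $b_t$, and numbers $h_t>0$. Suppose that on $E_t$,*
$$b_t=h_t\qquad\text{and}\qquad\sum_{u>t}|b_u|\le\eta h_t/M.\tag{7}$$
*Let $F=g+\sum_t\xi_tb_t$, where $g$ is any continuous function and the $\xi_t$ are independent standard normals. Then for every $y$ and every integer $k\ge1$,*
$$P\Big(\max F\le y,\ \#\{t:\max\nolimits_{E_t}F\ge y-\eta h_t\}\ge2k\Big)\le3e^{-k}.$$

*Proof.* We may assume $k\le M$. Put $A=2\sqrt{\log M}$. The probability that some $|\xi_t|$ exceeds $M$ is at most $2Me^{-M^2/2}\le e^{-k}$. The probability that at least $k$ of the $\xi_t$ exceed $A$ is at most $(Me^{-A^2/2})^k\le e^{-k}$. We exclude both events.

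Define
$$z_t=h_t^{-1}\Big(y-\max_{E_t}\Big(g+\sum_{u<t}\xi_ub_u\Big)\Big),$$
which depends only on $\xi_1,\dots,\xi_{t-1}$. By (7),
$$\big|\max\nolimits_{E_t}F-y-h_t(\xi_t-z_t)\big|\le\eta h_t.$$
On the event in the statement, we thus have $\xi_t\le z_t+\eta$ for every $t$, and $\xi_t\ge z_t-2\eta$ for at least $2k$ indices. Call $t$ a *hit* if $z_t-2\eta\le\min(A,\xi_t)$. There are then at least $k$ hits.

The standard normal hazard rate at $v$ is at most $\max(v,0)+1$. So for $w\le A$,
$$P(\xi\le w+3\eta\mid\xi\ge w)\le3\eta(A+2)\le1/e.$$
Let $Y_t=1\{\xi_t\le z_t+\eta\}\exp(1\{t\text{ is a hit}\})$, and put $w=z_t-2\eta$. If $w>A$, then $Y_t\le1$. If $w\le A$, the conditional mean of $Y_t$ given the past is
$$P(\xi<w)+e\,P(w\le\xi\le w+3\eta)\le1.$$
Thus $\mathbb E\prod_tY_t\le1$. On the remaining event the product is at least $e^k$, so that event has probability at most $e^{-k}$. ∎

## 4 Examples

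### 4.1 Matérn Kernels

A Matérn kernel with parameter $\nu$ and any length scales has spectral density comparable to $(1+|\omega|^2)^{-\nu-d/2}$. It is therefore a Sobolev kernel of smoothness $\nu$.

**Theorem 4.1.** *For a Sobolev kernel of smoothness $\nu>0$ on $[0,1]^d$ and all large $n$,*
$$\exp\left(-Cn^{2\nu/(2\nu+d)}\right)\le r_n\le\exp\left(-cn^{2\nu/(2\nu+d)}\right).$$

*Proof.* The lower bound is Proposition 2.7.

For the upper bound, divide each cube of $\mathcal D_i$ that meets $S_i$ into $2^{kd}$ equal cubes, and let $Z$ contain all their nodes. The conditional mean is the best linear predictor, so Lemma 2.3(a) gives $\sigma(x\mid Z)\le C\tau_i2^{-k\nu}$ on $S_i$. This is at most $\tau_i/\lambda$ for some $k$ with $2^k\le CL^{1/(2\nu)}$. By Corollary 3.3(a), with probability at least $1-Ce^{-L}$,
$$\sum_{i=0}^Ln_i(S_i)\le CL^{1+d/(2\nu)}=CL^{1/\gamma}.$$
Apply Proposition 3.1 with $L=\lfloor cn^\gamma\rfloor$. ∎

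### 4.2 Brownian Motion

**Corollary 4.2.** *For standard Brownian motion $W$ on $[0,1]$, we have $r_n=\exp(-\Theta(\sqrt n))$.*

*Proof.* Let $\zeta$ be an independent standard normal. The RKHS of $W+\zeta$ has squared norm $u(0)^2+\int_0^1(u')^2$, so Theorem 4.1 applies to it with $\nu=1/2$. An algorithm for $W$ can simulate $\zeta$, and an algorithm for $W+\zeta$ can learn $\zeta$ by evaluating at $0$. Hence $r_{n+1}(W+\zeta)\le r_n(W)\le r_n(W+\zeta)$. ∎

*Remark 4.3.* In [4] the error is the $L_p$ norm of the gap between the optimum and the best observed value. The same rate holds for this error for every $1\le p<\infty$. For the upper bound, spend one more evaluation at $\hat x$ and use $p$th powers in the last step of Proposition 3.1. The lower bound follows from Jensen's inequality.

### 4.3 Product Kernels

This class contains products of one dimensional Matérn kernels. It also contains the kernels $\exp(-\sum_a\theta_a|x_a-x_a'|^\alpha)$ with $\theta_a>0$ and $0<\alpha<2$, used in [10]. Their factors have stable spectral densities, comparable to $(1+|\omega|)^{-1-\alpha}$, so $\nu=\alpha/2$.

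**Theorem 4.4.** *For a product kernel of smoothness $\nu>0$ on $[0,1]^d$ and all large $n$,*
$$\exp\left(-Cn^{2\nu/(2\nu+1)}(\log n)^{2d-2}\right)\le r_n\le\exp\left(-c\,\frac{n^{2\nu/(2\nu+1)}}{(\log n)^{2d+2}}\right).$$

Corollary 3.3(b) controls each projection of $S_i$, but the product of the projections may contain order $L^d$ cubes. Counting dyadic boxes does not help either, since order $L^d$ of them contain the maximizer. We therefore build a separate hierarchy of intervals for each stage, of depth only $O(\log L)$.

*The hierarchy.* Call $\mathbf T=(T_1,\dots,T_d)$ *admissible* if each $T_a$ is a tree of at most $C_1L$ intervals whose nonempty levels are $0,\dots,L$. There are at most $e^{CL}$ admissible tuples.

Fix such a tuple, a stage $i$ and a coordinate $a$. List the level $i$ intervals of $T_a$ from left to right, and split this list recursively. A list with at least two members is cut into two consecutive lists of as nearly equal size as possible. A list with one member is split by bisecting that interval. Let $\mathcal I_{i,a,0}=\{[0,1]\}$. For $t\ge1$, let $\mathcal I_{i,a,t}$ consist of the convex hulls of the $2^t$ lists at depth $t$.

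The intervals at a given depth have disjoint interiors and cover the level $i$ intervals of $T_a$. Each contains its two children. Put $\ell=\lceil(1+1/\nu)\log_2L\rceil$. After $\lceil\log_2(C_1L)\rceil$ splits every list has one member, so
$$|I|^\nu\le(2C_1L\,2^{-i-\ell})^\nu\le C\tau_i/L\qquad\text{for }I\in\mathcal I_{i,a,\ell}.\tag{8}$$

A *box* of stage $i$ and *shape* $t\in\{0,\dots,\ell\}^d$ is a product $R=\prod_aI_a$ with $I_a\in\mathcal I_{i,a,t_a}$. Call it *large* if $|R|^\nu\ge\ell\tau_i$. When $\mathbf T$ is the tuple in Corollary 3.3(b), let $W_i$ be the number of large boxes of stage $i$, over all shapes, that meet $S_i$. Note that $W_0=0$, since $\ell>1$.

The first lemma is a sparse grid construction in the manner of Smolyak [17].

**Lemma 4.5.** *If the tuple in Corollary 3.3(b) is admissible and $L$ is large, then*
$$n_i(S_i)\le C(W_i+1)\,\ell^d\left(\sqrt L\,\ell^{d+1}\right)^{1/\nu}.$$

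*Proof.* Let $\Lambda=C_2\lambda\ell^d$, where $C_2$ is a large constant. Call a box $R$ of stage $i$ *retained* if it meets $S_i$ and $|R|^\nu\ge\tau_i/\Lambda$.

We first count the retained boxes. Suppose $R$ is retained and not large. Descend from $X$ to $R$, replacing one side by one of its children at each step. All boxes on this path meet $S_i$. The first of them that is not large, say $R'$, is either $X$ or is obtained in one step from a large box meeting $S_i$. So there are at most $2dW_i+1$ choices of $R'$. Boxes of one shape have disjoint interiors, so $R'$ contains at most $(\ell\Lambda)^{1/\nu}$ retained boxes of each shape. The number of retained boxes is thus at most
$$C(W_i+1)\ell^d(\ell\Lambda)^{1/\nu}.$$

For each retained box, take in each coordinate the nodes of its side and of the two children of that side. Put the product of these node sets into $Z$. This adds at most $(3q+3)^d$ points per box. It remains to bound $\sigma(x\mid Z)$ for $x\in S_i$.

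Choose a chain of descendants $I_{a,0}\supseteq\dots\supseteq I_{a,\ell}$ containing $x_a$. Define functionals on functions of one variable by
$$\delta_{a,0}u=P_{I_{a,0}}u(x_a),\qquad\delta_{a,t}u=P_{I_{a,t}}u(x_a)-P_{I_{a,t-1}}u(x_a)\quad(t\ge1).$$
Write $t^-=\max(t-1,0)$. By Lemma 2.3(a), the standard deviation of $\delta_{a,t}$ under $K_a$ is at most $C|I_{a,t^-}|^\nu$. Under a product kernel, the standard deviation of a tensor product of functionals is the product of their standard deviations. So for $t\in\{0,\dots,\ell\}^d$,
$$\operatorname{sd}\big((\delta_{1,t_1}\otimes\dots\otimes\delta_{d,t_d})f\big)\le C|R_t|^\nu,\qquad R_t=\prod_aI_{a,t_a^-}.$$

The sum of these $(\ell+1)^d$ terms is the tensor product interpolant of $f$ on $\prod_aI_{a,\ell}$, evaluated at $x$. Replace interpolation by evaluation one coordinate at a time. By Lemma 2.3(a) and (8), the sum differs from $f(x)$ by a variable of standard deviation at most $C\tau_i/L$.

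If $R_t$ is retained, its term is a linear combination of values on $Z$. Otherwise $|R_t|^\nu<\tau_i/\Lambda$, because $R_t$ contains $x\in S_i$. Predicting $f(x)$ by the sum of the retained terms gives
$$\sigma(x\mid Z)\le C\tau_i/L+C\ell^d\tau_i/\Lambda\le\tau_i/\lambda$$
when $C_2$ and $L$ are large. ∎

**Lemma 4.6.** *For large $L$, with probability at least $1-Ce^{-L}$, the tuple in Corollary 3.3(b) is admissible and $\sum_{i=0}^LW_i\le CL\ell^{d+1}$.*

*Proof.* Fix a deterministic admissible tuple. We divide its large boxes into $O(\ell^{d+1})$ classes, and apply Proposition 3.4 to each class.

*Coloring.* For an interval $I$ of the hierarchy, choose a dyadic interval $Q(I)$ that meets $I$ and satisfies $|I|\le|Q(I)|<2|I|$. Then $\varphi_{Q(I)}$ equals $1$ on $I$ and vanishes at distance $6|I|$ or more from $I$.

Order each family $\mathcal I_{i,a,t}$ by decreasing length, breaking ties arbitrarily. At most six earlier intervals on each side lie at distance less than $6|I|$ from $I$. Greedy coloring with 13 colors therefore ensures that $\varphi_{Q(I)}$ vanishes on every earlier interval of the same color.

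*The classes.* Let $M=(L+1)2^{d\ell}$ and $\eta=1/(40\sqrt{\log M})$. Note that $\log M\le C\ell$. Choose an integer $m\le C\ell$ with $2^{-m\nu}\le\eta/M^2$. Classify the large boxes by their shape, the colors of their sides, and their stage modulo $m$. There are at most $C\ell^{d+1}$ classes, each with at most $M$ members.

Order a class by increasing stage, and lexicographically within a stage. To a box $R=\prod_aI_a$ of stage $i$ assign
$$E_R=R,\qquad h_R=\kappa\ell\tau_i,\qquad b_R=h_R\varphi_{\widetilde R},\qquad\widetilde R=\prod_aQ(I_a),$$
where $\kappa$ is a constant chosen below.

We check (7). By construction $b_R=h_R$ on $R$. Suppose $R'$ follows $R$ within the same stage. In the first coordinate where they differ, the side of $R'$ comes later and has the same color, so $b_{R'}=0$ on $R$. Boxes from later stages contribute at most $M2^{-m\nu}h_R\le\eta h_R/M$ in total.

*Splitting the prior.* Within one stage of a class, the boxes $\widetilde R$ are distinct, by the vanishing property just shown. A given $\widetilde R$ can occur only at stages $i$ with $\ell\tau_i\le|\widetilde R|^\nu$. Summing over those stages,
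$$\sum_i\left(\frac{\ell\tau_i}{|\widetilde R|^\nu}\right)^2\le\frac1{1-4^{-\nu}}.$$
Cauchy–Schwarz and Lemma 2.3(c) now give $\|\sum_Ra_Rb_R\|_{\mathcal H}^2\le C\kappa^2\sum_Ra_R^2$ over the class. So Lemma 2.6 applies with a constant $\kappa$ depending only on $K$.

*The union bound.* For large $L$ we have $\eta h_R\ge c\sqrt\ell\,\tau_i\ge(B+1)\tau_i$. Consider the event that $\max f\le y$ and that at least $2k$ boxes of the class meet $\{f\ge y-(B+1)\tau_i\}$, where $i$ is the stage of the box. Conditioning on $g$ and applying Proposition 3.4 bounds its probability by $3e^{-k}$.

This event depends only on $f$, and not on the splitting used to bound it. We may therefore take a union bound over all admissible tuples, all classes and all $y\in\mathcal Y$. There are at most $e^{CL}$ combinations, so it suffices to let $k$ be a large multiple of $L$. The claim follows from (1) and Corollary 3.3(b). ∎

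*Proof of Theorem 4.4.* The lower bound is Proposition 2.7. By Lemmas 4.5 and 4.6, with probability at least $1-Ce^{-L}$,
$$\sum_{i=0}^Ln_i(S_i)\le CL^{1+1/(2\nu)}\ell^{\,2d+1+(d+1)/\nu}\le C\left(L(\log L)^{2d+2}\right)^{1/\gamma}.$$
Apply Proposition 3.1 with $L=\lfloor cn^\gamma/(\log n)^{2d+2}\rfloor$. ∎

## 5 Conclusion

For Matérn priors and Brownian motion, we have determined $\log(1/r_n)$ up to a constant factor. For product kernels we have determined it up to powers of $\log n$, and the power of $n$ does not depend on the dimension.

Removing those logarithmic factors remains open. Our constants depend on $d$ and $\nu$, and we have counted only evaluations of $f$, not the computation needed to choose them. It would be useful to know whether a standard acquisition rule attains the same rates in expectation.

## 6 Appendix

**Proof of Lemma 2.3.** Put $s=\nu+d/2$. For a Sobolev kernel and a finite combination $\delta$ of point evaluations,
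$$\operatorname{Var}\delta(f)=\|\delta\|_{\mathcal H^*}^2\le C\int_{\mathbb R^d}|\delta(e^{\mathrm i\langle\omega,\cdot\rangle})|^2(1+|\omega|^2)^{-s}\,d\omega.\tag{9}$$

For (a), the functional $\delta u=u(x)-P_Qu(x)$ has bounded coefficients and annihilates polynomials of degree at most $q$. Taylor's theorem gives $|\delta(e^{\mathrm i\langle\omega,\cdot\rangle})|\le C\min(1,h|\omega|)^{q+1}$. Since $q+1>\nu$, the right side of (9) is at most
$$C\int\min(1,h|\omega|)^{2q+2}|\omega|^{-2\nu-d}\,d\omega=Ch^{2\nu}.$$

For (d), apply (9) to $\delta u=u(x)-u(x')$, use the bound $C\min(1,|x-x'||\omega|)$, and lower $\nu$ to $\min(\nu,1/2)$ in the weight. For a product kernel, change one coordinate at a time.

For (b), regard $v_j=\sum_{Q\in\mathcal D_j}a_Q\tau_j\varphi_Q$ as a function on $\mathbb R^d$, and let $\alpha_j^2=\sum_{Q\in\mathcal D_j}a_Q^2$. The bumps of one level have bounded overlap, so
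$$\|v_j\|_{H^m}\le C_m2^{j(m-s)}\alpha_j$$
for integers $m\ge0$. Hölder's inequality in the Fourier domain extends this to all real $m\ge0$. For $i\le j$ it follows that
$$|\langle v_i,v_j\rangle_{H^s}|\le\|v_i\|_{H^{2s}}\|v_j\|_{L^2}\le C2^{-(j-i)s}\alpha_i\alpha_j.$$
Summing over $i$ and $j$ and restricting to $X$ proves (b).

For (c), the RKHS of a product kernel is the Hilbert tensor product of the RKHSs of its factors. The map $a\mapsto\sum_Ra_R|R|^\nu\varphi_R$ is the tensor product of $d$ maps, each of which is bounded by (b). ∎

**Proof of Lemma 2.4.** Let $P_j$ apply $P_Q$ on each $Q\in\mathcal D_j$, assigning boundary points by the half-open convention. Put $\Delta_j=P_j-P_{j-1}$, with $P_{-1}=0$. Since $f$ is continuous, $P_jf\to f$ uniformly.

For a Sobolev kernel, $\Delta_jf$ is a polynomial on each cube of level $j$. Its values have standard deviation at most $C\tau_j$, by Lemma 2.3(a). For a product kernel, use instead the terms $(\Delta_{t_1}\otimes\dots\otimes\Delta_{t_d})f$ built from the one dimensional operators. At most $(j+1)^{d-1}$ of these have $\sum_at_a=j$. Each is a polynomial on each of $2^j$ boxes, and its values have standard deviation at most $C\tau_j$.

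All these polynomials are bounded by a constant times their largest absolute value at a node. In both cases, then, there are families $\Gamma_j$ of at most $C(j+1)^\beta2^{jd_0}$ centered jointly normal variables, each of standard deviation at most $C\tau_j$, with
$$\|f\|_\infty\le C\sum_{j\ge0}(j+1)^\beta\max_{\zeta\in\Gamma_j}|\zeta|.$$
Require $|\zeta|\le\tau_m2^{-\nu|j-m|/2}$ for all $j$ and all $\zeta\in\Gamma_j$. These requirements imply $\|f\|_\infty\le Cm^\beta\tau_m$.

Šidák's inequality [16] states that centered jointly normal variables satisfy $P(|\zeta_i|\le v_i\text{ for all }i)\ge\prod_iP(|\zeta_i|\le v_i)$. It extends to countable families by taking limits. The negative logarithm of the probability of one requirement is at most $C(1+m-j)$ for $j\le m$, and at most $C\exp(-c2^{\nu(j-m)})$ for $j>m$. Multiplying by $|\Gamma_j|$ and summing over $j$ gives at most $Cm^\beta2^{md_0}$. ∎
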